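# Structured Sparse Recovery over the Reals: A Lifting Theorem, Unconditional Lower Bounds, Nearly Tight Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Song store vectors $v_1,\dots,v_n\in\mathbb R^d$ so that, given a matrix $H$, the $k$ heavy coordinates of the spectrum $(v_i^\top Hv_i)_{i\le n}$ can be recovered with a $(1+\epsilon)$ $\ell_2/\ell_2$ guarantee, up to a small additive term. Their query locates candidates from a sketch, evaluates them with a verification oracle, and takes $\widetilde O(kd^2/\epsilon)$ time. We ask whether any data structure can do better.

We assume exact real inputs and semialgebraic query algorithms, a class that contains the real RAM without unbounded rounding. Space and preprocessing are unrestricted. For $n\le d^2/256$, we prove that any data structure reading $t$ memory cells yields a recovery algorithm with $O((t+n)/d^2)$ adaptive linear measurements and $O((t+n)/d)$ verification calls.

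For all $n,d,k$ and $0<\epsilon\le1$, we then show that the optimal number of cells read by a randomized query is $d\cdot\min\{n,\,dk/\epsilon,\,d^2+k\}$, up to a factor $O(\log 2d)$. For zero-error queries it is $\Theta(d\cdot\min\{n,\,d^2+k\})$. No complexity hypothesis is used.

## 1. Introduction

A sparse Fourier transform must locate the heavy frequencies and compute their values [2]. Cao and Song [1] isolate the first task by working with spectra whose values are cheap to check. Their spectrum is

$$x=Uh,\qquad x_i=v_i^\top Hv_i,$$

where $v_1,\dots,v_n\in\mathbb R^d$ are stored in advance and $h=\mathrm{vec}(H)$ is the query. The same products arise in matrix sensing and in semidefinite programs with rank-one constraints.

There are two natural ways to learn about $x$:

- A linear measurement $\langle a,x\rangle$ reads the $d^2$ entries of the precomputed matrix $\sum_i a_iv_iv_i^\top$.
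- A verification of $x_i$ reads the $d$ entries of $v_i$.

The data structure of [1] combines Fourier measurements with verifications and answers a query in $\widetilde O(kd^2/\epsilon)$ time.

To gauge how good this is, [1] gives a lower bound. That bound assumes SETH and concerns the exact top-$k$ problem, so it does not constrain the approximate problem that the data structure solves. The classical method of counting parameters gives only $\Omega(kd)$, because the answer depends on only $k$ stored vectors. This leaves a basic question open:

*Is locating the heavy coordinates really more expensive than verifying them?*

We prove that over the reals it is, by the full factor $d/\epsilon$, whenever $k/\epsilon\le d$ and $n\ge dk/\epsilon$. The reason is a lifting theorem. Whatever a data structure stores, and whatever nonlinear semialgebraic tests it performs, there is a database on which it can be simulated by measurements and verifications at the two prices above. Lower bounds for adaptive sparse recovery thus become lower bounds for data structures.

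We also give nearly matching upper bounds for all parameters. They separate the roles of approximation and randomness. Approximation alone makes the query time independent of $n$. Allowing a probability of error then saves a further factor of nearly $d$ when $k/\epsilon$ is constant and $n\ge d^2$.

## 2. Related Work

**Heavy coordinates in a subspace.** Storing a heavy-hitter sketch [4, 5] of a matrix is a standard tool in interior point methods [3]. Cao and Song [1] use Fourier measurements and rank-one rows. We know of no earlier unconditional lower bound for their problem beyond the cost of reading the query and the parameter count above.

**Adaptive sparse recovery.** Indyk, Price and Woodruff [6] recover sparse vectors from $O(\epsilon^{-1}k\log\log n)$ adaptive measurements. Lower bounds appear in [7, 8]. Cohen, Dahmen and DeVore [9] show that a deterministic $\ell_2/\ell_2$ guarantee needs $\Omega(n)$ measurements. Our Lemmas C.1 and C.2 adapt the arguments of [7] and [9] to algorithms that may also verify a constant fraction of all coordinates.

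**Algebraic lower bounds.** Transcendence degree is a classical tool against preprocessing [10, 11]. Algebraic lower bounds are also known for verification problems [12] and dynamic problems [13]. Infinitesimal perturbations and leading terms of test polynomials are used for decision trees in [14, 15]. We combine these ideas to extract an algorithm from a data structure.

**Simulation theorems.** Li, Nguyen and Woodruff [16] turn streaming algorithms into linear sketches. The closest result to ours is by Chattopadhyay, Koucký, Loff and Mukhopadhyay [17]. They simulate asymmetric protocols for functions of a matrix-vector product over $\mathbb F_2$ by parity decision trees. Their matrix is unstructured, so all linear measurements have the same price. In our setting the rows have short descriptions, and the main task is to show that a spread-out combination of rows costs $d$ times more than one row.

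## 3. Problem Formulation

### 3.1. Notations

For $L\subseteq[n]$, let $\bar L$ be its complement and $x_L$ the restriction of $x$ to $L$. Norms are Euclidean unless marked. Put $\mathrm{err}(x,k)=\min_{k\text{-sparse }z}\|x-z\|$. The matrix $U\in\mathbb R^{n\times d^2}$ has rows $\mathrm{vec}(v_iv_i^\top)$, and $V=(v_1,\dots,v_n)$ is the database. Multiplying an $a\times b$ matrix by a $b\times c$ matrix takes time $\mathcal T_{\rm mat}(a,b,c)$.

### 3.2. Data Structures over the Reals

**Definition 3.1** (Structured sparse recovery). Fix a constant $\kappa\ge1$. A valid answer to a query $h\in\mathbb R^{d^2}$ is a $\kappa k$-sparse vector $y$ with $\|y-Uh\|\le(1+\epsilon)\,\mathrm{err}(Uh,k)$.

Our lower bounds hold for every fixed $\kappa$, with constants depending on $\kappa$. Our upper bounds achieve $\kappa=1$.

**Definition 3.2** (Real cell-probe model). Fix the parameters of the problem. A deterministic data structure maps $V$, by an arbitrary function, to a finite array of real cells. A query makes $t$ probes, with contents $c_1,\dots,c_t$.

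- The address of probe $j$ is a semialgebraic function of $(h,c_1,\dots,c_{j-1})$.
- The output is a semialgebraic function of $(h,c_1,\dots,c_t)$.

These functions may use any real constants but do not depend on $V$.

A *randomized* data structure chooses a deterministic one, measurably, from a random seed. For every $V$ and $h$ it answers validly with probability at least $2/3$. It is *zero-error* if every output that is not valid is the symbol FAIL.

Only probes are charged. The model covers a real RAM with arithmetic, square roots, comparisons, rounding into a bounded range, and arbitrary operations on bounded words. Worst-case time $t$ on such a machine gives $O(t)$ probes. The phase tests of [1] compare with fixed angles and are semialgebraic too.

**Definition 3.3** (Sketch-and-verify algorithm). An $(m,q)$-algorithm accesses an unknown $x\in\mathbb R^n$ through at most $m$ measurements $\langle a,x\rangle$ and at most $q$ verifications $x_i$. All are chosen adaptively, in any order.

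## 4. Our Result - Unconditional Lower Bounds

### 4.1. Main Result

**Theorem 4.1** (Lower bounds). *Let $n,d,k\ge1$ and $0\le\epsilon\le1$, with $dk/0=\infty$. The following hold in the model of Definition 3.2.*

*(a) Every randomized data structure makes $\Omega(d\cdot\min\{n,\ dk/\epsilon,\ d^2+k\})$ probes.*

*(b) Every zero-error data structure makes $\Omega(d\cdot\min\{n,\ d^2+k\})$ probes, even if the factor $1+\epsilon$ is relaxed to $2\sqrt d$.*

*(c) If $d$ is sufficiently large and $100\kappa k\le\min\{n,d^2/256\}$, then (a) holds even when an additive error $\delta\|Uh\|$ with $\delta\le\epsilon/200$ is allowed.*

Part (c) covers the form of the guarantee in [1, Theorem D.1]. Since the bounds are static, they also hold for dynamic data structures with any update time.

The case $\epsilon=0$ is an unconditional bound for the exact problem. It is incomparable with the SETH bound of [1], which concerns very small $d$ and limited preprocessing.

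### 4.2. The Lifting Theorem

**Theorem 4.2** (Lifting, informal version of Theorem B.4). *Let $n\le d^2/256$. Consider a search problem about $x=Uh$ that has finitely many answers and is invariant under positive scaling of $x$. A $t$-probe data structure for it yields an $(m,q)$-algorithm with*

$$m=O\big((t+n)/d^2\big),\qquad q=O\big((t+n)/d\big).$$

*The algorithm succeeds with probability at least $2/3$ under every distribution of $x$ that has a density.*

## 5. Our Result - Matching Data Structures

**Theorem 5.1** (Upper bounds). *For $0<\epsilon\le1$ there are static data structures with $k$-sparse outputs of the following kinds.*

*(a) Deterministic, with $O(d\cdot\min\{n,d^2+k\})$ probes and no bound on computation.*

*(b) Deterministic, with real RAM query time $O(\mathcal T_{\rm mat}(\lceil d^2k/\epsilon\rceil,d,d))$.*

*(c) Randomized, with real RAM query time $O(\epsilon^{-1}kd^2\log(2dk/\epsilon))$.*

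**Corollary 5.2.** *For $0<\epsilon\le1$, Theorem 4.1(b) is tight up to a constant, and Theorem 4.1(a) is tight up to $O(\log 2d)$. If $k/\epsilon\le d$ and $n\ge dk/\epsilon$, the optimal randomized real RAM query time is $\Omega(kd^2/\epsilon)$ and $O(\epsilon^{-1}kd^2\log 2d)$.*

*Proof.* Theorem 5.1(a) matches Theorem 4.1(b). If $k/\epsilon\ge d$, then $d^2+k\le2dk/\epsilon$, so it also matches Theorem 4.1(a). If $k/\epsilon\le d$, the logarithm in Theorem 5.1(c) is $O(\log 2d)$, and we use the better of (a) and (c). ∎

For example, let $k=\epsilon=1$ and $n\ge d^2$. A randomized query takes $O(d^2\log d)$ time, while a deterministic query needs $\Omega(d^3)$. Part (b) achieves $d^{25/8+o(1)}$ with the rectangular multiplication bound quoted in [25].

## 6. Technical Overview

### 6.1. Hiding a vector in the query

We build $v_i$ from a public vector $\phi_i$ and a generic vector $w_i$. A query specifies a matrix $G$ and offsets $b$, and the spectrum is $\phi_i^\top Gw_i+b_i$.

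Choose a generic query $(G_0,b_0)$ whose spectrum is zero. Then $(G_0,b_0+\eta x)$ has spectrum $\eta x$, so a correct answer solves the problem for $x$ however small $\eta>0$ is.

### 6.2. Tests become measurements

As $\eta\to0$, each polynomial test is decided by its leading form $F(x)$. This form depends only on the projection of $x$ onto the span of its gradients. The query therefore behaves like an algorithm that measures $x$ on a growing subspace $A$.

If $a$ is one of these gradients, the coefficients of the test also reveal the matrix $\sum_i a_i\phi_iw_i^\top$. Each independent entry of that matrix is a parameter of the database. The query supplies $n$ such parameters, and the others must come from probes.

### 6.3. Why there are two prices

The subspace $A$ may depend on the database in any way, so we cannot treat it as generic. We show that *every* subspace either reveals many parameters or is spanned by few coordinates and few further vectors.

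The matroid union theorem reduces this to a family of disjoint bases. We put that family in nearly isotropic position, as in Forster's method [18]. We then bound a rank by comparing a trace with a Frobenius norm, as is done for design matrices [19]. Finally, submodularity lets us choose the coordinates to verify online.

## 7. Conclusion

In the real cell-probe model, sketching followed by verification is optimal up to a logarithmic factor when $k/\epsilon\le d$ and $n\ge dk/\epsilon$. A probability of error is necessary to reach that cost when $k/\epsilon$ is much smaller than $d$. Two questions remain: closing the logarithmic gap, and proving an analogue for inputs of bounded precision.

# Appendix

**Roadmap.** Section A collects standard tools. Section B proves the lifting theorem. Section C bounds sketch-and-verify algorithms, and Section D deduces Theorem 4.1. Section E proves Theorem 5.1. Section F treats higher-order tensors, and Section G states the limitations.

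## A. Preliminaries

### A.1. Standard Facts

Call a tuple of reals *generic* over a field if its entries are algebraically independent over that field.

**Fact A.1.** Almost every real tuple is generic over a given countable subfield of $\mathbb R$. A field extension generated by $N$ elements has transcendence degree at most $N$.

**Fact A.2** ([22]). A semialgebraic function with finitely many values is determined by the signs of finitely many polynomials. If the graph of a semialgebraic function is defined with coefficients in a field $\mathbb F$, then its value at $z$ is algebraic over $\mathbb F(z)$.

**Fact A.3** (Matroid union [21]). Given vectors $a_1,\dots,a_n$, the largest total size of $s$ disjoint index sets, each indexing independent vectors, is

$$\min_{I\subseteq[n]}\big(|I|+s\cdot\mathrm{rank}\{a_i:i\notin I\}\big).$$

**Fact A.4** (CountSketch [4, 5]). For each integer $K\ge1$ there is a random linear sketch of $x\in\mathbb R^n$ with $O(K\log 2n)$ rows. From it one computes, in $O(n\log 2n)$ time, a vector $\tilde x$ with $\|\tilde x-x\|_\infty\le\mathrm{err}(x,K)/\sqrt K$ with probability at least $2/3$.

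### A.2. Incoherent Vectors

For $d\ge16$, let $r$ be the largest prime with $4r^2\le d$, and put $s=r^2$. Bertrand's postulate gives $d/16\le s\le d/4$.

Following [20], take the $s^2$ polynomials of degree at most 3 over $\mathbb F_r$. For each one, take the indicator vector of its graph in $\mathbb F_r^2$, divided by $\sqrt r$. Two graphs meet in at most three points. So for $n\le s^2$ we obtain unit vectors $\phi_1,\dots,\phi_n\in\mathbb R^s$ with

$$\langle\phi_i,\phi_j\rangle^2\le9/s\qquad(i\ne j).\tag{1}$$

### A.3. Nearly Isotropic Position

We need the following weak form of Forster's scaling [18].

**Lemma A.5.** *Suppose a family $(a_i)$ is a disjoint union of $\ell$ bases of $\mathbb R^\rho$. There is an invertible $T$ such that the unit vectors $u_i=Ta_i/\|Ta_i\|$ satisfy $\sum_iu_iu_i^\top\preceq2\ell I$.*

*Proof.* Let $\Psi(T)=\sum_i\ln\|Ta_i\|^2-\ell\ln\det(T^\top T)$. Hadamard's inequality, applied to each basis, bounds $\Psi$ from below.

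Suppose a unit vector $z$ has $\sum_i\langle u_i,z\rangle^2>2\ell$. Replace $T$ by $(I-zz^\top/2)^{1/2}T$. This changes $\Psi$ by

$$\sum_i\ln\big(1-\langle u_i,z\rangle^2/2\big)+\ell\ln2\le-\ell(1-\ln2).$$

So only finitely many replacements are possible. ∎

## B. Proof of the Lifting Theorem

Throughout this section, $d\ge16$ and $n\le s^2$.

### B.1. The Cost of a Subspace

For a subspace $A\subseteq\mathbb R^n$, let $A|_J$ be its projection onto the coordinates in $J$. Define

$$f_A(I)=|I|+s\dim A|_{\bar I},\qquad \mathrm{cost}(A)=\min_{I\subseteq[n]}f_A(I).$$

The function $f_A$ is submodular, because $J\mapsto\dim A|_J$ is a matroid rank function.

**Lemma B.1** (Measuring online). *Suppose subspaces $0=A_0\subseteq A_1\subseteq\dots\subseteq A_T$ arrive one at a time, and on receiving $A_j$ we must learn $\langle a,x\rangle$ for all $a\in A_j$. Then $\mathrm{cost}(A_T)$ verifications and $\mathrm{cost}(A_T)/s$ measurements suffice in total.*

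*Proof.* Write $f_j=f_{A_j}$. The dimension of $A_j|_J/A_{j-1}|_J$ is nondecreasing in $J$, since dropping coordinates induces a surjection of quotients. Hence $f_j-f_{j-1}$ is nonincreasing in $I$.

Let $I$ minimize $f_{j-1}$ and let $I'$ minimize $f_j$. Then

$$f_j(I\cup I')-f_j(I')\le f_{j-1}(I\cup I')-f_{j-1}(I')\le f_{j-1}(I)-f_{j-1}(I\cap I')\le0,$$

where the first step is the monotonicity above, the second is submodularity, and the third is the choice of $I$. So $I\cup I'$ also minimizes $f_j$. We can therefore choose minimizers $\emptyset=I_0\subseteq I_1\subseteq\cdots$ online.

At step $j$, verify the coordinates in $I_j\setminus I_{j-1}$. We now know $x_{I_j}$ and all measurements in $A_{j-1}$. The number of further measurements needed for $A_j$ is at most

$$\dim A_j|_{\bar I_j}-\dim A_{j-1}|_{\bar I_j}=\frac{f_j(I_j)-f_{j-1}(I_j)}s\le\frac{\mathrm{cost}(A_j)-\mathrm{cost}(A_{j-1})}s.$$

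These bounds telescope. The number of verifications is $|I_T|\le\mathrm{cost}(A_T)$. ∎

### B.2. Every Subspace Expands

Let $A\circ\Phi\subseteq\mathbb R^n$ be the span of the vectors $(a_i\phi_i(l))_{i\in[n]}$ over all $a\in A$ and $l\in[s]$.

**Lemma B.2** (Expansion). *Every subspace $A\subseteq\mathbb R^n$ satisfies $\dim(A\circ\Phi)\ge\mathrm{cost}(A)/38$.*

*Proof.* Let $M=\mathrm{cost}(A)$, and assume $M>0$. Write a basis of $A$ as the rows of a matrix with columns $\alpha_1,\dots,\alpha_n$. Then

$$\dim(A\circ\Phi)=\mathrm{rank}\{\alpha_i\otimes\phi_i:i\in[n]\}.$$

By Fact A.3 there are $s$ disjoint independent sets of columns with total size $M$. By the exchange axiom, we may move elements from larger sets to smaller ones until the sizes differ by at most one.

If $M<s$, put $(\ell,\rho)=(M,1)$. Otherwise put $(\ell,\rho)=(s,\lfloor M/s\rfloor)$. In both cases we can keep $\ell\le s$ disjoint independent sets of size $\rho$. Their total size is $N=\ell\rho\ge M/2$.

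A generic linear map to $\mathbb R^\rho$ sends each kept set to a basis. Apply Lemma A.5 to the images to get unit vectors $u_i$. Discarding indices, applying a common linear map, and rescaling cannot increase rank. So it suffices to bound the rank of $\{u_i\otimes\phi_i\}$ from below.

The Gram matrix of this family is $\Gamma_{ij}=\langle u_i,u_j\rangle\langle\phi_i,\phi_j\rangle$, which has trace $N$. Moreover,

$$\|\Gamma\|_F^2\le N+\frac9s\sum_{i,j}\langle u_i,u_j\rangle^2\le N+\frac9s\cdot2\ell N\le19N,$$

where the first step uses (1) and the second uses Lemma A.5. Therefore

$$\mathrm{rank}\,\Gamma\ge(\mathrm{tr}\,\Gamma)^2/\|\Gamma\|_F^2\ge N/19\ge M/38.\qquad∎$$

### B.3. The Hard Database

Choose distinct pairs $(\beta_i,\beta_i')\in[s]^2$ for $i\in[n]$. For a matrix $W\in\mathbb R^{n\times s}$ with rows $w_i$, define

$$v_i=(\phi_i,\ w_i,\ e_{\beta_i},\ e_{\beta'_i})\in\mathbb R^{4s},$$

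padded with zeros to length $d$.

For $G\in\mathbb R^{s\times s}$ and $b\in\mathbb R^n$, let $H(G,b)$ have $G$ as its block $(1,2)$. Put $b_i$ at position $(\beta_i,\beta_i')$ of block $(3,4)$, and put zeros elsewhere. The spectrum of this query is

$$X(G,b)=\big(\phi_i^\top Gw_i+b_i\big)_{i\in[n]}.$$

For a given $G_0$, let $b_0$ be the vector with $X(G_0,b_0)=0$.

**Lemma B.3** (Leading forms). *Let $Q(G,b)$ be a nonzero polynomial with coefficients in a field $\mathbb E\subseteq\mathbb R$ containing $\sqrt r$. Suppose $G_0$ is generic over $\mathbb E(W)$. Then there is a nonzero polynomial $F$ on $\mathbb R^n$ with the following properties.*

1. *If $F(x)\ne0$, then $Q(G_0,b_0+\eta x)$ has the sign of $F(x)$ for all small $\eta>0$.*
2. *$F(x)$ depends only on the orthogonal projection of $x$ onto $A_F=\mathrm{span}\{\nabla F(z):z\in\mathbb Q^n\}$.*
3. *If $z\in\mathbb Q^n$ and $a=\nabla F(z)$, then both $a$ and $\sum_ia_i\phi_iw_i^\top$ have entries in $\mathbb E(G_0,b_0)$.*

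*Proof.* The map $(G,b)\mapsto(G,X(G,b))$ is an invertible linear map over $\mathbb E(W)$. So $Q(G,b)=R(G,X(G,b))$ for a nonzero polynomial $R(G,x)$ over $\mathbb E(W)$.

Let $R_e$ be the nonzero part of $R$ of lowest degree $e$ in $x$. Put $F(x)=R_e(G_0,x)$. This polynomial is nonzero because $G_0$ is generic. Since $X(G_0,b_0)=0$, we have

$$Q(G_0+\eta G,\ b_0+\eta b)=\eta^eF(X(G,b))+O(\eta^{e+1}).\tag{2}$$

Taking $G=0$ and $b=x$ proves property 1.

By continuity, $A_F$ contains every gradient of $F$. So $F$ is constant along $A_F^\perp$, which is property 2.

The left side of (2) is a polynomial in $(\eta,G,b)$ over $\mathbb E(G_0,b_0)$. Hence its coefficient $F(X(G,b))$ is a polynomial over the same field. At the point $(0,z)$, this polynomial has gradient $a$ with respect to $b$, and gradient $\sum_ia_i\phi_iw_i^\top$ with respect to $G$. This proves property 3. ∎

### B.4. The Simulation

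**Theorem B.4** (Lifting). *Let $d\ge16$ and $n\le s^2$. Let $\mathcal O$ be a finite set. Let $\mathcal R(x)\subseteq\mathcal O$ depend measurably on $x\in\mathbb R^n$ and satisfy $\mathcal R(\eta x)=\mathcal R(x)$ for $\eta>0$.*

*Suppose a randomized $t$-probe data structure, with outputs in $\mathcal O\cup\{\mathrm{FAIL}\}$, returns an element of $\mathcal R(Uh)$ with probability at least $2/3$ for all $V$ and $h$. Then there is a randomized $(m,q)$-algorithm with*

$$q\le38(n+t)/s,\qquad m\le38(n+t)/s^2$$

*that returns an element of $\mathcal R(x)$ with probability at least $2/3$ whenever $x$ is drawn from a distribution with a density.*

*If the data structure is zero-error, then on every $x$ the algorithm returns an element of $\mathcal R(x)$ or FAIL.*

*Proof.* **Choice of the instance.** For each seed, Fact A.2 gives finite sets $\mathcal P_1,\dots,\mathcal P_{t+1}$ of polynomials. The signs of those in $\mathcal P_j$ at $(h,c_1,\dots,c_{j-1})$ determine the $j$th address, or the output if $j=t+1$. Let $\mathbb F$ be the field generated by their coefficients and $\sqrt r$.

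By Fact A.1 and Fubini's theorem, we can fix one $W$ that is generic over $\mathbb F$ for almost every seed. This fixes the database, and hence the memory for each seed.

In the same way, fix one $G_0$ that, for almost every seed, is generic over the field generated by $\mathbb F$, $W$ and all memory cells. Discard the exceptional seeds. The pair $(W,G_0)$ is then generic over $\mathbb F$, so $W$ is generic over $\mathbb F(G_0)$.

**The algorithm.** The algorithm draws a seed. It knows $W$, $G_0$ and the whole memory, none of which depends on $x$. It simulates the query $H(G_0,b_0+\eta x)$ for small $\eta>0$.

At step $j$ it knows $c_1,\dots,c_{j-1}$. Substituting these values and $h=\mathrm{vec}\,H(G,b)$ turns each member of $\mathcal P_j$ into a polynomial $Q(G,b)$ over $\mathbb E=\mathbb F(c_1,\dots,c_{j-1})$. If $Q$ is the zero polynomial, its sign is known. Otherwise Lemma B.3 gives a form $F$.

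Let $A_j$ be the sum of $A_{j-1}$ and all these spaces $A_F$, with $A_0=0$. The algorithm measures $x$ on $A_j$ using Lemma B.1, and evaluates the forms. If one vanishes, it returns FAIL. Otherwise it uses their signs to obtain the next address, or the output.

**Cost.** Consider any run, and let $A$ be its final subspace. Let $\mathbb L$ be the field generated over $\mathbb F(G_0)$ by $b_0$ and the contents of the probed cells. It has at most $n+t$ generators over $\mathbb F(G_0)$.

By property 3, $A$ is spanned by vectors $a\in\mathbb L^n$ such that

$$\sum_ia_i\phi_i(l)\,w_i(l')\in\mathbb L\qquad\text{for all }l,l'\in[s].$$

Thus each of the $s$ columns of $W$ satisfies a linear system over $\mathbb L$ of rank $\dim(A\circ\Phi)$. So $\mathbb L(W)$ is generated over $\mathbb L$ by $s(n-\dim(A\circ\Phi))$ elements.

The $ns$ entries of $W$ are algebraically independent over $\mathbb F(G_0)$. Fact A.1 therefore gives

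$$ns\le n+t+s\big(n-\dim(A\circ\Phi)\big).$$

Hence $\dim(A\circ\Phi)\le(n+t)/s$. Lemma B.2 gives $\mathrm{cost}(A)\le38(n+t)/s$, and Lemma B.1 gives the bounds on $q$ and $m$.

**Correctness.** For each seed there are finitely many address sequences, and so finitely many forms. Their zero sets have measure zero.

If no form vanishes during the run on $x$, property 1 shows that the algorithm agrees with the data structure on $H(G_0,b_0+\eta x)$ for all small $\eta>0$. That query has spectrum $\eta x$, and $\mathcal R(\eta x)=\mathcal R(x)$. This proves the zero-error claim.

For fixed $x$ and $\eta$, the database and the query do not depend on the seed. So the data structure succeeds with probability at least $2/3$. Integrate over $x$, let $\eta\to0$, and apply bounded convergence. ∎

## C. Lower Bounds for Sketch-and-Verify Algorithms

### C.1. Algorithms with Error

**Lemma C.1.** *Let $x=g+\theta\mathbf 1_S$, where $\theta>0$, $g\sim N(0,I_n)$, and $S$ is an independent uniform $k$-subset of $[n]$. If an $(m,q)$-algorithm outputs a set $L$ with $|L|\le\ell$, then*

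$$\mathbb E|L\cap S|\le k\sqrt{\frac{e\,(q+\theta^2m+\ell)}{n-k+1}}.$$

*Proof.* Fix the algorithm's seed, and regard a verification as a measurement of $e_i$. By Gram–Schmidt, the run is equivalent to measuring orthonormal vectors $u_1,u_2,\dots$, each determined by the earlier outcomes.

Put $\tau_i=\sum_ju_j(i)^2$. Every verified index has $\tau_i=1$, and $\sum_i\tau_i$ is the dimension of the measured space. So the $\tau_i$ of the unverified indices sum to at most $m$.

Let $\mathcal E_i$ be the event that $\tau_i>\theta^{-2}$ or $i\in L$. In every run, at most $q+\theta^2m+\ell$ of these events occur.

Fix a set $S'$ of size $k-1$ and an index $i\notin S'$. Let $P_0$ and $P_1$ be the laws of the run when the support is $S'$ and $S'\cup\{i\}$, respectively. Stop the run just before any measurement that would push the partial sum of $u_j(i)^2$ above $\theta^{-2}$. The stopped transcript determines whether $\mathcal E_i$ occurs.

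Put $\xi_j=\langle u_j,x-\theta\mathbf 1_{S'}\rangle$ and $\mu_j=\theta u_j(i)$. Given the past, $\xi_j$ has law $N(0,1)$ under $P_0$ and $N(\mu_j,1)$ under $P_1$. The likelihood ratio $Z$ of the stopped transcript therefore satisfies

$$Z^2=\exp\Big(\sum_j(2\mu_j\xi_j-2\mu_j^2)\Big)\cdot\exp\Big(\sum_j\mu_j^2\Big).$$

The first factor has mean one under $P_0$. The second is at most $e$ by the stopping rule. Cauchy–Schwarz gives $P_1(\mathcal E_i)\le\sqrt{e\,P_0(\mathcal E_i)}$.

Average over the $n-k+1$ choices of $i$ using Jensen's inequality, and then over $S'$. The pair $(S'\cup\{i\},i)$ is distributed as $S$ with a uniform element of $S$. This gives the stated bound. ∎

### C.2. Zero-Error Algorithms

**Lemma C.2.** *Let $\gamma\ge1$. Suppose an $(m,q)$-algorithm returns, on every $x$, either FAIL or a set $L$ with $|L|\le\ell$ and $\|x_{\bar L}\|\le\gamma\,\mathrm{err}(x,k)$. If some run does not fail, then $n\le q+\gamma^2m+\ell$.*

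*Proof.* Fix such a run, with its seed, input $x$ and output $L$. Let $J$ be the set of indices that are neither verified nor in $L$. Let $Z\subseteq\mathbb R^J$ be the subspace orthogonal to all measurements made, so that $\dim Z\ge|J|-m$.

For $z\in Z$, the run on $x+\lambda z$ is identical to the run on $x$. Divide the guarantee by $\lambda$ and let $\lambda\to\infty$. Since $z_L=0$, this gives $\|z\|\le\gamma\,\mathrm{err}(z,k)$.

For $i\in J$, let $z$ be the projection of $e_i$ onto $Z$, and put $\pi_i=z_i=\|z\|^2$. Then $\pi_i\le\gamma^2(\pi_i-\pi_i^2)$, so $\pi_i\le1-\gamma^{-2}$.

Summing over $J$ gives $|J|-m\le\dim Z\le|J|(1-\gamma^{-2})$. Hence $|J|\le\gamma^2m$. ∎

## D. Proof of Main Result

We first record the classical parameter count [10, 11] in our model.

**Lemma D.1.** *For any finite approximation factor and no additive error, a randomized data structure makes $t\ge d\min\{n,k\}$ probes.*

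*Proof.* Let $\mathbb F$ be the field generated by the coefficients defining the query algorithm. By Fubini's theorem, choose the first $\min\{n,k\}$ vectors jointly generic over $\mathbb F$ for almost every seed. Set the other vectors to zero. The only valid answer is then $Uh$.

By Fubini's theorem again, some such seed gives the answer $Uh$ on a set of queries of positive measure. A subset of positive measure has a common probe sequence, with contents $c_1,\dots,c_t$. This subset is semialgebraic, so it contains a ball.

For rational $h$ in the ball, $Uh$ is algebraic over $\mathbb F(c_1,\dots,c_t)$ by Fact A.2. By linearity, so is every entry of $U$, including each $v_i(l)^2$. Fact A.1 gives the claim. ∎

**Proof of Theorem 4.1.** If $d$ is bounded, or if $\min\{n,s^2\}<100\kappa k$, then $\min\{n,d^2+k\}=O(\min\{n,k\})$. Parts (a) and (b) then follow from Lemma D.1. The hypotheses of (c) exclude these cases.

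So assume that $d$ is large and $\min\{n,s^2\}\ge100\kappa k$. In particular $d^2+k\le2d^2$.

We may replace $n$ by any $N\le n$, by setting the other vectors to zero and truncating the output. We keep only the support $L$ of the output, and return FAIL if $|L|>\kappa k$. This is a semialgebraic function with finitely many values. Since $\|x_{\bar L}\|\le\|x-y\|$, a valid output gives a set with

$$\|x_{\bar L}\|\le\gamma\,\mathrm{err}(x,k)+\delta\|x\|,\tag{3}$$

where $\gamma$ is the approximation factor. Condition (3) is invariant under scaling, so Theorem B.4 applies when $N\le s^2$.

**Parts (a) and (c).** Here $\gamma=1+\epsilon$ and $\delta\le\epsilon/200$. Put

$$N=\min\{n,\ s^2,\ \lfloor sk/(200\epsilon)\rfloor\}.$$

For large $d$ we have $N\ge100\kappa k$. Run the lifted algorithm on $x=g+\sqrt s\,\mathbf 1_S\in\mathbb R^N$, distributed as in Lemma C.1, and treat FAIL as $L=\emptyset$.

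A Gaussian tail bound gives $\|g\|_\infty^2\le6\ln s$ except with probability $2/s$. Chebyshev's inequality gives $\|g\|^2\le2N$ except with probability $2/N$. So with probability at least $1/2$, both bounds and (3) hold. Assume that they do.

Squaring (3), and using $\mathrm{err}(x,k)\le\|g_{\bar S}\|$ and $\|x\|^2\le2sk+4N$, we get

$$\|x_{\bar L}\|^2\le(1+3\epsilon)\,\mathrm{err}(x,k)^2+5\delta\|x\|^2\le\|g_{\bar S}\|^2+6.1\,\epsilon N+sk/20.$$

The left side equals $\|g_{\bar S}\|^2-\|g_{L\setminus S}\|^2+\|x_{S\setminus L}\|^2$. Therefore

$$\|x_{S\setminus L}\|^2\le6\kappa k\ln s+6.1\,\epsilon N+sk/20\le sk/8,$$

where the last step uses $\epsilon N\le sk/200$ and large $s$.

Every $i\in S$ has $x_i^2\ge(\sqrt s-\sqrt{6\ln s})^2\ge s/4$. So $|S\setminus L|\le k/2$ on this event, and hence $\mathbb E|L\cap S|\ge k/4$. Lemma C.1 now gives

$$q+sm\ge(N-k)/44-\kappa k\ge N/80.$$

Theorem B.4 gives $q+sm\le76(N+t)/s$. Thus $t\ge N(s/6080-1)=\Omega(dN)$, which is the claimed bound.

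**Part (b).** Put $N=\min\{n,s^2\}$, $\delta=0$ and $\gamma=2\sqrt d$, so that $\gamma^2\le64s$. Lemma C.2 and Theorem B.4 give

$$N/2\le N-\kappa k\le q+64sm\le65\cdot38\,(N+t)/s.$$

Again $t=\Omega(dN)$. ∎

## E. Proof of the Upper Bounds

Write $D=d^2$, let $u_i$ be row $i$ of $U$, and put $x=Uh$.

### E.1. Few Probes

**Proof of Theorem 5.1(a).** Reading the whole database takes $nd$ probes. So assume $k<n$. We give a query with $O(d(D+k))$ probes.

The query keeps a set $R$ of remaining indices, initially $[n]$, and a basis $B\subseteq R$ of the remaining rows. Write $u_j=\sum_{b\in B}c_{jb}u_b$ for $j\in R$. Initially $B$ has maximum volume, so $|c_{jb}|\le1$ by Cramer's rule. This is a barycentric spanner [23].

Each of $k$ rounds removes one index $i$ from $R$. If $i\in B$, replace it in $B$ by the remaining index $i'$ that maximizes $|c_{i'i}|$. If that maximum is zero, just drop $i$ from $B$. The identity

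$$u_j=\frac{c_{ji}}{c_{i'i}}u_{i'}+\sum_{b\in B\setminus\{i\}}\Big(c_{jb}-\frac{c_{ji}}{c_{i'i}}c_{i'b}\Big)u_b$$

shows that the bound on the coefficients at most doubles. They therefore stay at most $2^k$ in absolute value.

For every possible sequence of removals, preprocessing records the basis and the coefficients, rounded to multiples of $\epsilon/(8D)$. The whole record belongs to a finite set that depends only on $n,d,k,\epsilon$. Store its index in one cell. Decoding that cell is a finite case distinction, so it is semialgebraic.

In each round, the query reads the basis vectors that it has not yet read and computes $x_B$. The rounded coefficients then estimate every $x_j$ with $j\in R$ to within $(\epsilon/8)\|x_R\|_\infty$. The query removes the index $i$ with the largest estimate in absolute value. Thus

$$|x_i|\ge(1-\epsilon/4)\|x_R\|_\infty\ge\|x_R\|_\infty/(1+\epsilon).$$

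Finally it verifies the set $L$ of removed indices and outputs $x_L$. In total it reads one cell and at most $D+2k$ vectors.

Let $T$ index the $k$ largest coordinates of $x$ in absolute value. Pairing $T\setminus L$ with $L\setminus T$ gives $\|x_{T\setminus L}\|\le(1+\epsilon)\|x_{L\setminus T}\|$. Hence $\|x_{\bar L}\|\le(1+\epsilon)\|x_{\bar T}\|$. ∎

### E.2. Fast Queries

Call a set $C$ *sufficient* for $x$ if $x_i^2\le(\epsilon/k)\,\mathrm{err}(x,k)^2$ for all $i\notin C$. Keeping the $k$ largest entries of $x_C$ is at least as good as keeping $x_{C\cap T}$. It therefore gives squared error at most $(1+\epsilon)\,\mathrm{err}(x,k)^2$.

**Lemma E.1.** *There is a set $C$ of $O(Dk/\epsilon)$ indices that is sufficient for $Uh$ for every $h$.*

*Proof.* We use volumetric spanners, as in [24]. Given more than $2D$ rows, work in their span. Choose a set $B$ of $2D$ of them that maximizes the determinant of $M=\sum_{b\in B}u_bu_b^\top$.

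Let $u$ be any other row and put $M'=M+uu^\top$. Deleting a row $u'$ multiplies $\det M'$ by $1-u'^\top M'^{-1}u'$. The $2D+1$ quantities $u'^\top M'^{-1}u'$ sum to at most $D$, and the one for $u$ is the smallest by the choice of $B$. So $uu^\top\preceq M'/2$, that is, $uu^\top\preceq M$.

Remove $B$ and repeat, $k+\lceil k/\epsilon\rceil$ times in all. Let $C$ be the union of the removed sets. If too few rows remain at some point, take $C=[n]$.

For $i\notin C$, we have $x_i^2\le\|x_B\|^2$ for each removed set $B$. At least $k/\epsilon$ of these disjoint sets avoid $T$. Summing over them proves the claim. ∎

**Proof of Theorem 5.1(b).** Multiply the matrix with rows $v_i$, $i\in C$, by $H$. Inner products with the $v_i$ then give $x_C$. Keep its $k$ largest entries. ∎

**Proof of Theorem 5.1(c).** Let $K=\lceil9k/\epsilon\rceil$ and $\Delta=\mathrm{err}(x,k)/\sqrt K$. Apply the sketch of Fact A.4 to the rows of $U$ in $C$, and store the result. A query then obtains estimates $\tilde x_i$, $i\in C$, in time $O(KD\log(2|C|))$. With probability at least $2/3$, all of them are accurate to within $\Delta$.

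In that case, an index with $|x_i|>3\Delta$ has $|\tilde x_i|>2\Delta$. An index with $|\tilde x_i|>2\Delta$ has $|x_i|>\Delta$, and there are at most $k+K$ such indices. Since $9\Delta^2\le(\epsilon/k)\,\mathrm{err}(x,k)^2$, the indices of the $k+K$ largest estimates form a sufficient set. Verify them in time $O(KD)$ and keep the $k$ largest. ∎

## F. Higher-Order Tensors

**Theorem F.1.** *Fix $p\ge2$ and $0<\epsilon\le1$, and let the spectrum be $x_i=\langle v_i^{\otimes p},h\rangle$. In the model of Definition 3.2, the optimal randomized probe count is $d\cdot\min\{n,\ d^{p-1}k/\epsilon,\ d^p+k\}$ up to a factor $O_p(\log 2d)$. The optimal zero-error probe count is $\Theta_p(d\cdot\min\{n,\ d^p+k\})$.*

*Proof.* Take the largest prime $r$ with $(p+2)r^2\le d$, and put $s=r^2$ and $\lambda=s^{p-1}$. Polynomials of degree less than $2p$ give $s^p$ vectors $\phi_i$ as in Section A.2. The vectors $\psi_i=\phi_i^{\otimes(p-1)}$ have squared pairwise inner products $O_p(1/\lambda)$.

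Let $v_i$ consist of $\phi_i$, $w_i$, and $p$ standard basis vectors that encode $i\in[s]^p$. Queries can then realize the spectrum $\psi_i^\top Gw_i+b_i$ for any $G\in\mathbb R^{\lambda\times s}$ and any $b$.

Define $f_A$ with $\lambda$ in place of $s$, and use $\psi_i$ in place of $\phi_i$. Lemmas B.1–B.3 hold with the same proofs, with a constant depending on $p$ in place of 38. The matrix $W$ still has $s$ columns, so the simulation gives $q+\lambda m=O_p((n+t)/s)$ for $n\le s^p$.

In Section D, use $\theta^2=\lambda$ and $N=\min\{n,s^p,\lfloor\lambda k/(200\epsilon)\rfloor\}$, noting that $N\le\lambda^2$. For the zero-error bound use $N=\min\{n,s^p\}$ and $\gamma=2$. Lemma D.1 uses the entries $v_i(l)^p$. Section E applies with $D=d^p$. ∎

## G. Limitations

The lower bounds concern exact real inputs and semialgebraic query algorithms. The hard databases are generic, and the hard queries have $\|Uh\|$ arbitrarily small compared with $\|h\|$. We prove no lower bound for inputs of bounded bit length, for well-conditioned queries, for a machine with an unbounded floor operation, or for queries answered in batches.

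The upper bounds are static, and we do not bound their preprocessing time. Theorem 5.1(a) uses the free computation of the model. It shows that the probe bounds are tight, and it does not give a fast algorithm. In particular, we do not determine the optimal running time when $k/\epsilon$ is much larger than $d$.
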